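# A Short Proof for Influence Maximization in Continuous Time Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gomez-Rodriguez and Schölkopf (2012) showed that the influence of a set of source nodes in a continuous time diffusion network is given by matrix exponentials, is NP-hard to maximize, and is submodular, so that greedy selection is near-optimal. Their argument imports a Markov chain on cuts, a formula for absorption times and a hardness theorem for an infinite horizon. We give an elementary proof that needs none of these. We first obtain the same matrix exponential by differentiating a product of exponentials, which shows that the time derivative of an infection probability is a weighted sum of its marginal gains. We then obtain hardness, for every fixed horizon and unit rates, from the equality case of the union bound. Submodularity is read off the same formula for the marginal gain.

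## 1. Introduction

News, products and diseases travel over networks at speeds that vary from edge to edge. When there is a deadline, the best places to start a diffusion depend on these speeds as well as on the graph. Continuous time influence maximization asks for the $k$ source nodes that reach the most nodes, on average, by time $T$.

The main result of Gomez-Rodriguez & Schölkopf (2012), henceforth GS, has three parts:

1. With exponential transmission times, the influence has an exact matrix exponential formula (their Section 3).
2. Maximizing the influence is NP-hard (their Theorem 3).
3. The influence is submodular (their Theorem 4). This gives an online bound (their Theorem 5) and a $1-1/e$ guarantee for the greedy algorithm.

In this article, we prove all three. Beyond calculus and elementary probability, we use only the NP-completeness of exact cover by 3-sets.

**Related work.** Kempe et al. (2003) proved submodularity for discrete time cascades by fixing the randomness in advance, and proved hardness with a bipartite set cover network. We use both ideas. Kulkarni (1986) described shortest paths with exponential edge lengths by a Markov chain on cuts, and the matrix in our Theorem 1 is his. The shortest path view of infection times appears in GS and in Du et al. (2013).

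Our expression for the marginal gain is also known. It underlies reverse reachable sets (Borgs et al., 2014), and versions of it appear in Cohen et al. (2014, Eq. 3) and Chen (2026, Lemma 3). Multiplying survival functions and adding hazards is the device that Gomez-Rodriguez et al. (2011) used for cascade likelihoods. Writing a derivative as a sum of probabilities of pivotal events is in the spirit of Russo (1981). The greedy analysis is due to Nemhauser et al. (1978) and the online bound to Leskovec et al. (2007).

Our contribution is in the first two parts. We derive the matrix formula without any Markov process, and we prove hardness without any limit or error estimate. We know of no simpler proof of either. For submodularity taken alone, our proof is shorter than that of GS, but it is the known coverage argument in condensed form, and we do not claim to improve on that argument.

## 2. Problem formulation

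We first recall the model and the problem, and then record the identity on which the proofs rest.

**Pairwise transmission times.** Let $G=(V,E)$ be a finite directed graph. Each edge $(i,j)$ has a random transmission time $\tau_{ij}\in[0,\infty]$. In the *exponential model*, these times are independent and $P(\tau_{ij}>s)=e^{-\alpha_{ij}s}$ for $s\ge 0$, with rates $\alpha_{ij}>0$.

**Continuous time diffusion process.** The nodes of a source set $A$ are infected at time $0$. A node $i$ infected at time $t_i$ sends a transmission along each outgoing edge $(i,j)$, which arrives at time $t_i+\tau_{ij}$. Every node outside $A$ is infected by the first transmission it receives.

Treat the $\tau_{ij}$ as edge lengths. Let $d(A,n)$ be the length of a shortest directed path from $A$ to $n$, with value $0$ if $n\in A$ and $\infty$ if there is no path. Then $t_n=d(A,n)$. Indeed, $t_j\le t_i+\tau_{ij}$ on every edge, so $t_n\le d(A,n)$. If $t_n$ is finite, tracing the infection of $n$ back to a source gives a path of length exactly $t_n$.

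**Continuous time influence maximization problem.** Fix a horizon $0<T<\infty$. The influence of $A$ is the expected number of nodes infected by time $T$:

$$
\sigma(A;T)=\sum_{n\in V}p_n(A;T),\qquad p_n(A;t)=P\big(d(A,n)\le t\big). \tag{1}
$$

Given the network and an integer $1\le k\le |V|$, the problem is to find

$$
A^*\in\operatorname*{argmax}_{|A|\le k}\ \sigma(A;T). \tag{2}
$$

**Marginal gains.** Write $A+a$ for $A\cup\{a\}$. Since $d(A+a,n)=\min\{d(A,n),d(a,n)\}$,

$$
p_n(A+a;t)-p_n(A;t)=P\big(d(a,n)\le t<d(A,n)\big). \tag{3}
$$

In words, the gain is the probability that $a$ reaches $n$ in time and $A$ does not.

## 3. Proposed proof

We begin with the formula for the influence. We then prove hardness, submodularity and the approximation guarantee.

**Evaluating the influence.** By Eq. 1, it suffices to compute $p_n(A;T)$ for one node $n\notin A$, because $p_n(A;T)=1$ when $n\in A$.

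For $B\subseteq V$, let $S_n(B)\supseteq B$ be the set of nodes all of whose paths to $n$ visit $B$, endpoints included. A path to $n$ that visits $S_n(B)$ must visit $B$ at that point or later. Hence

$$
S_n(S_n(B))=S_n(B),\qquad d(S_n(B),n)=d(B,n). \tag{4}
$$

Also, $n\in S_n(B)$ only if $n\in B$. Let

$$
\Omega=\{D:\ A\subseteq D\subseteq V\setminus\{n\},\ S_n(D)=D\},
$$

and let $C(D)$ be the set of edges from $D$ to $V\setminus D$. Define a matrix $M$ indexed by $\Omega$ by

$$
M(D,D)=-\sum_{(i,j)\in C(D)}\alpha_{ij},\qquad
M(D,B)=\sum_{\substack{(i,j)\in C(D)\\ S_n(D+j)=B}}\alpha_{ij}\quad(B\ne D).
$$

This is the matrix called $S$ in GS, that is, Kulkarni's generator with the absorbing state $V$ removed. It is upper triangular when the sets are ordered by size.

**Theorem 1.** *In the exponential model, for every $n\notin A$,*

$$
p_n(A;T)=1-\big(e^{TM}\mathbf 1\big)_{S_n(A)}.
$$

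*Proof.* Fix $D\in\Omega$. For $j\notin D$, let $\ell_j\in[0,\infty]$ be the length of a shortest path from $j$ to $n$ that avoids $D$. Cutting each path at its last node in $D$ gives

$$
d(D,n)=\min_{(i,j)\in C(D)}(\tau_{ij}+\ell_j).
$$

The vector $\ell$ involves no edge of $C(D)$. By independence,

$$
F(t):=P\big(d(D,n)>t\mid \ell\big)=\prod_{(i,j)\in C(D)}e^{-\alpha_{ij}\max(t-\ell_j,\,0)}.
$$

The function $F$ is continuous and piecewise smooth, $F(0)=1$, and at all but finitely many $t$,

$$
-F'(t)=\sum_{(i,j)\in C(D)}\alpha_{ij}\,\mathbb 1\{\ell_j\le t\}\,F(t).
$$

Integrating this nonnegative expression and taking expectations gives, for every $s\ge0$,

$$
p_n(D;s)=\int_0^s\sum_{(i,j)\in C(D)}\alpha_{ij}\,P\big(\ell_j\le t<d(D,n)\big)\,dt .
$$

When $t<d(D,n)$, every path to $n$ of length at most $t$ avoids $D$. We may therefore replace $\ell_j$ by $d(j,n)$ in the last event, and Eq. 3 yields

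$$
p_n(D;s)=\int_0^s\sum_{(i,j)\in C(D)}\alpha_{ij}\,\big[p_n(D+j;t)-p_n(D;t)\big]\,dt. \tag{5}
$$

Put $u_D(t)=1-p_n(D;t)$ for $D\in\Omega$. The quantity $1-p_n(D+j;t)$ is $0$ if $j=n$, and otherwise equals $u_{S_n(D+j)}(t)$ by Eq. 4. Thus Eq. 5 reads

$$
u(s)=\mathbf 1+\int_0^s Mu(t)\,dt .
$$

Since $u$ is bounded, this makes it continuous and then differentiable, with $u'=Mu$ and $u(0)=\mathbf 1$. Hence $u(T)=e^{TM}\mathbf 1$. Finally, $p_n(A;T)=1-u_{S_n(A)}(T)$ by Eq. 4. ∎

**Maximizing the influence.** The following problem, *exact cover by 3-sets*, is NP-complete (Garey & Johnson, 1979, problem SP2): given a set $U$ of $3k$ elements and a family $\mathcal F$ of three-element subsets of $U$, decide whether $\mathcal F$ has $k$ pairwise disjoint members.

**Theorem 2.** *For every fixed $T>0$, the problem in Eq. 2 is NP-hard, even in the exponential model with all rates equal to $1$.*

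*Proof.* Take $V=\mathcal F\cup U$, with an edge from each triple to each of its elements. Let $\beta=1-e^{-T}>0$. A single triple has influence $1+3\beta$, and a single element has influence $1$. For $|A|\le k$, the union bound gives

$$
\sigma(A;T)\ \le\ \sum_{a\in A}\sigma(\{a\};T)\ \le\ k(1+3\beta).
$$

The second inequality is tight exactly when $A$ consists of $k$ triples. The first is then tight exactly when these triples are pairwise disjoint. Indeed, disjoint triples never reach a common node, whereas two triples that share an element both reach it by time $T$ with probability $\beta^2>0$.

Therefore, if an exact cover exists, every optimal source set is an exact cover. Inspecting one optimal source set decides the instance. ∎

We now turn to approximation. Write $\delta_a(A)=\sigma(A+a;T)-\sigma(A;T)$.

**Theorem 3.** *For any joint distribution of the transmission times, $\sigma(\cdot\,;T)$ is monotone and submodular: $\delta_a(A)\ge\delta_a(B)\ge0$ whenever $A\subseteq B$.*

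*Proof.* By Eq. 3, $\delta_a(A)=\sum_n P\big(d(a,n)\le T<d(A,n)\big)$. Enlarging $A$ can only lower $d(A,n)$, so it can only shrink each of these events. ∎

The greedy algorithm starts from $A_0=\emptyset$ and obtains $A_{r+1}$ by adding to $A_r$ a node of largest gain $\delta_a(A_r)$.

**Corollary 4.** *For every $A$, the difference $\sigma(A^*;T)-\sigma(A;T)$ is at most the sum of the $k$ largest gains $\delta_a(A)$. Moreover, $\sigma(A_k;T)\ge(1-1/e)\,\sigma(A^*;T)$.*

*Proof.* Add the nodes of $A^*$ to $A$ one at a time. By Theorem 3,

$$
\sigma(A^*;T)\le\sigma(A\cup A^*;T)\le\sigma(A;T)+\sum_{a\in A^*}\delta_a(A),
$$

which proves the first claim. For $A=A_r$, it shows that the next greedy step closes at least a fraction $1/k$ of the gap to the optimum. After $k$ steps, the gap is at most $(1-1/k)^k\sigma(A^*;T)\le\sigma(A^*;T)/e$. ∎

If each source $a$ has its own starting time $s_a$, the last two proofs apply with $s_a+d(a,n)$ in place of $d(a,n)$.

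## 4. Comparison with earlier proofs

We compare each part with the complete earlier argument, including the results that it cites.

**The matrix formula.** The route taken by GS needs three facts. The infected set is a Markov chain, by lack of memory at the random infection times. Its image under $S_n$ is again a Markov chain. The absorption time of that chain has a matrix exponential law. Other exact descriptions, such as the master equations used by Fibich et al. (2024), also start from the Markov dynamics.

Our proof replaces these three facts by the derivative of one explicit product. Eq. 5 is the classical backward equation, but we reach it without restarting a process or conditioning on its history. In particular, we bypass the auxiliary Markov property that GS quote as their Theorem 2. The matrix is unchanged and may still be exponentially large. We do not treat the extension to phase-type distributions, which GS mention without proof.

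**Hardness.** GS let $T\to\infty$ and appeal to the set cover reduction of Kempe et al. (2003), in which every edge transmits with certainty. No exponential edge does so by a finite deadline. To complete that argument, one lets the horizon or the rates grow with the instance and bounds the error. He & Kempe (2016), for example, use a growing horizon for a robust variant of the problem.

Starting from exact cover removes this step, because a tight union bound detects overlaps however small $\beta$ is. The conclusion is also stronger. It holds for each fixed horizon, and the same proof works for any independent, identically distributed times with $P(\tau\le T)>0$.

**Submodularity.** GS introduce a samplewise influence, reachable sets and relative reachable sets, and then average. Eq. 3 does the same work in one line. As noted in Section 1, this formulation is known. Here it costs nothing extra, since the same identity already drives Theorem 1.

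## 5. Conclusions

We have given a self-contained proof of the evaluation, hardness and approximation results of GS. The marginal gain of a source is the probability that it arrives in time when the other sources do not. These gains decrease as sources are added, which is submodularity. Weighted by the rates, they add up to the time derivative of the infection probability, which gives the matrix exponential. Finally, deciding whether $k$ sources can attain the union bound is already an exact cover problem, which gives hardness at every horizon.
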